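# On the Learnability of Shuffle Ideals Under Uneven Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The shuffle ideal of a string $u$ is the set of strings that have $u$ as a subsequence. Under the uniform distribution on strings of length $n$, shuffle ideals are known to be efficiently learnable from statistical queries, and hence when all labels are flipped with the same probability. We ask what happens when that probability may depend on the example. We show that for every small $\alpha>0$, flip probabilities of at most $n^{-1/4+\alpha}$ can conceal a random target from $\exp(n^{\Omega(\alpha)})$ statistical queries. Over an alphabet of size $s\ge2$, the best achievable error then tends to $\frac1\pi\arctan\sqrt s$, which is the error achievable with no data at all. The exponent $1/4$ is optimal for such concealment. If only the average flip probability is bounded, we show that error proportional to the noise rate ceases to be efficiently achievable at rate $n^{-1/2}$, up to polylogarithmic factors. All the results are unconditional.

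**Keywords:** statistical queries, Massart noise, agnostic learning, shuffle ideals, subsequences, noise sensitivity

## 1. Introduction

Learning regular languages from random examples is as hard as breaking standard cryptosystems (Kearns and Valiant, 1994). Positive results therefore restrict the languages, the distribution of examples, or both. Since labels are seldom perfect, it matters which kinds of error such results survive.

Shuffle ideals are a basic test case. Angluin et al. (2013) proved that they are hard to learn under general distributions, but efficiently learnable under the uniform distribution in the statistical query (SQ) model of Kearns (1998). Chen (2014) extended the positive result to strings with independent, identically distributed letters and to Markovian distributions. DiCicco and Reichman (2023) studied the sample and communication complexity of subsequence containment, and Mousawi et al. (2026) studied membership and contrastive queries. Hardness under the uniform distribution is known for much richer classes, such as regular expressions (Attias et al., 2025).

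An efficient SQ algorithm tolerates *random classification noise*, in which every label is flipped with the same probability below $1/2$ (Kearns, 1998). In the model of *Massart noise* (Massart and Nédélec, 2006), the flip probability may vary with the example, subject to an upper bound $\eta$. In the *agnostic* or *adversarial* model (Kearns et al., 1994), only its average is bounded.

SQ lower bounds for Massart noise have been developed mainly for halfspaces. Those of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022) use specially constructed distributions and force an error of order $\eta$. Under the Gaussian distribution the complexity is quasi-polynomial (Diakonikolas et al., 2022). For adversarial noise under the uniform distribution, Dachman-Soled et al. (2015) obtain lower bounds by perturbing a concept until its low-degree part vanishes and then permuting its variables. Shuffle ideals are not closed under permuting positions, so that method does not apply directly.

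In this paper we ask whether shuffle ideals remain learnable under the uniform distribution when the noise is uneven. We know of no earlier work on this question. The answer is negative, even for a binary alphabet and a random target: a polynomially small rate of Massart noise forces constant error.

We borrow from Dachman-Soled et al. (2015) the idea of spending the noise on cancelling a low-degree part, but we measure degree in the letters of the *target*. We show that every query is nearly a low-degree polynomial in those letters. We also show that redrawing a small fraction of them erases the target's effect on the label, up to an error of about $n^{-1/4}$. This is a form of noise sensitivity (Benjamini et al., 1999). It is suggested by the sensitivity of coalescing random walks (Tsirelson, 2004), and the exponent is familiar from walks in independent space-time environments (Balázs et al., 2006). Our environment is generated by just two strings and is far from independent, so we give a direct proof.

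In Section 3 we show that Massart noise of rate below a constant times $n^{-1/4}$ cannot conceal the target. In Section 4 we prove the main result, that a polylogarithmic factor more can conceal it completely. In Section 5 we show that for adversarial noise, error proportional to the rate is already out of reach just above $n^{-1/2}$, the rate tolerated by the algorithm of Angluin et al. (2013).

## 2. Preliminaries

The alphabet $\Sigma$ has fixed size $s\ge2$. The positive constants $c$ and $C$, and all implied constants, depend only on $s$. We assume that $n$ is sufficiently large in terms of $s$. Logarithms are natural. The example $x$ is uniform in $\Sigma^n$, and $\langle\varphi,g\rangle=\mathbf E_x\varphi(x)g(x)$.

We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$. For a target $u\in\Sigma^L$, let $f_u(x)=+1$ if $u\sqsubseteq x$ and $f_u(x)=-1$ otherwise. The *error* of a hypothesis $h$ is $\Pr_x[h(x)\neq f_u(x)]$.

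For an infinite string $v$, the *pointer* $I_t$ is the length of the longest prefix of $v$ that is a subsequence of $x_1\ldots x_t$. Thus $I_0=0$ and
$$I_t=I_{t-1}+\mathbb 1\{x_t=v_{I_{t-1}+1}\}.$$
If $v$ extends $u$, then $u\sqsubseteq x$ exactly when $I_n\ge L$. For fixed $v$, the increments of the pointer are independent and equal $1$ with probability $1/s$, as observed by Angluin et al. (2013). In particular, the labels are asymptotically balanced when $L=\lfloor n/s\rfloor$.

A *labeling* is a function $g:\Sigma^n\to[-1,1]$. It gives $x$ a random label $y=\pm1$ of mean $g(x)$, which differs from $f_u(x)$ with probability $|f_u(x)-g(x)|/2$. The maximum of this probability over $x$ is the *Massart rate* of $g$, and its mean is the *adversarial rate*.

A statistical query is a function $\chi(x,y)$ with values in $[-1,1]$. The oracle returns $\mathbf E\chi$ to within a given tolerance. Every query has the form $\chi_0(x)+y\varphi(x)$ with $|\varphi|\le1$, and $\mathbf E\chi_0$ is known. We therefore identify the query with $\varphi$ and its value with $\langle\varphi,g\rangle$. An algorithm has *budget* $e^b$ if it makes at most $e^b$ queries, each of tolerance at least $e^{-b}$. Its running time and hypothesis class are unrestricted, and it must cope with every valid oracle.

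Our first lemma is the usual adversary argument.

**Lemma 1** *Let $u$ be a random target with labeling $g_u$, and let $q(x)=\Pr_u[u\sqsubseteq x]$. Suppose that a fixed labeling $g_*$ satisfies $\mathbf E_u|\langle\varphi,g_u-g_*\rangle|\le2e^{-3b}$ for every query $\varphi$. Then every algorithm with budget $e^b$ has expected error at least*
$$\mathbf E_x\min\{q(x),1-q(x)\}-2e^{-b}.$$

**Proof** The oracle answers $\langle\varphi,g_*\rangle$ whenever this is within $e^{-b}$ of the true value, and answers truthfully otherwise. Fix the algorithm's coins. Its run on the answers $\langle\varphi,g_*\rangle$ determines at most $e^b$ queries and a hypothesis $h$, none of which depends on $u$. By Markov's inequality and a union bound, the actual run differs from this one with probability at most $2e^{-b}$. Finally, $\Pr_u[h(x)\ne f_u(x)]\ge\min\{q(x),1-q(x)\}$ for each $x$. ■

We use the orthogonal decomposition $F=\sum_kF^{=k}$ of a function $F:\Sigma^L\to\mathbb C$ by degree, and the operators $T_\rho F=\sum_k\rho^kF^{=k}$ (O'Donnell, 2014, Chapter 8). For every real $\rho$, the operator $T_\rho$ is the composition over all coordinates $i$ of the maps $F\mapsto\mathbf E_{u_i}F+\rho(F-\mathbf E_{u_i}F)$. For $\rho\in[0,1]$, a *$\rho$-copy* of $u$ is a random string $v$ in which each letter is independently kept with probability $\rho$ and otherwise redrawn uniformly. In that case $T_\rho F(u)=\mathbf E_vF(v)$.

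The next lemma is classical Chebyshev extrapolation. See Eskenazis and Ivanisvili (2020) for related uses of approximation theory with $T_\rho$.

**Lemma 2** *For each integer $d\ge2$ there are $\rho_0,\ldots,\rho_d\in[0,1-d^{-2}]$ and reals $c_0,\ldots,c_d$ such that $\sum_j|c_j|\le9$ and $\sum_jc_j\rho_j^k=1$ for $0\le k\le d$.*

**Proof** Rescale the Chebyshev polynomial of degree $d$ to $[0,1-d^{-2}]$, and let the $\rho_j$ be its extremal points. Let $c_j$ be the value at $1$ of the corresponding Lagrange basis polynomial. Interpolation gives the identities. The $c_j$ alternate in sign, so $\sum_j|c_j|$ is the value at $1$ of the rescaled Chebyshev polynomial. With $y=(1+d^{-2})/(1-d^{-2})$, this is at most
$$\big(y+\sqrt{y^2-1}\big)^d=\Big(\frac{d+1}{d-1}\Big)^d\le9.\qquad■$$

## 3. What Statistical Queries Reveal at Low Noise

In this section $L=\lfloor n/s\rfloor$. Let $B(m,k)=\Pr[\mathrm{Binom}(m,1/s)=k]$ and $P=B(n-1,L-1)=\Theta(n^{-1/2})$.

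Angluin et al. (2013, Theorem 4) identify a noiseless target exactly with $O(Ls)$ queries of tolerance $\tau=2P/(3(s-1))$. Noise of adversarial rate $\eta$ changes the value of a query by at most $2\eta$. Their algorithm, run at tolerance $\tau/2$, therefore still identifies the target when $\eta\le\tau/4=\Theta(n^{-1/2})$.

Some information about the target survives much higher Massart rates.

**Theorem 3** *There are $c>0$ and $n$ fixed queries of tolerance $1/n$ with the following property. For every target in $\Sigma^L$ and every labeling of Massart rate at most $cn^{-1/4}$, the answers determine a set of at most $e^{-\Omega(\sqrt n)}s^L$ strings that contains the target.*

**Proof** Fix a letter $a$. Let $\varphi_t(x)=\mathbb 1\{x_t=a\}-1/s$ and $\xi_i(u)=\mathbb 1\{u_i=a\}-1/s$. Given $I_{t-1}=i-1<L$, a match at time $t$ raises the probability that $u\sqsubseteq x$ by $B(n-t,L-i)$ compared with a mismatch. Hence
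$$\langle\varphi_t,f_u\rangle=\frac2s\sum_{i=1}^LB(t-1,i-1)B(n-t,L-i)\,\xi_i(u)=\frac{2P}s(H\xi(u))_t,$$
where
$$H_{ti}=\binom{t-1}{i-1}\binom{n-t}{L-i}\Big/\binom{n-1}{L-1}.$$
The $\varphi_t$ are orthogonal with norm at most $1/2$, and $\|g-f_u\|_2\le2cn^{-1/4}$. By Bessel's inequality, the vector of answers is within Euclidean distance $cn^{-1/4}+n^{-1/2}\le2cn^{-1/4}$ of $(2P/s)H\xi(u)$. We take the set of all strings $u$ that satisfy this condition.

The rows of $H$ sum to $1$ and its columns sum to $n/L$, so its operator norm is $O(1)$. Each row is a hypergeometric distribution of variance at most $n$. By Chebyshev's inequality it has constant mass on $O(\sqrt n)$ entries, so $\sum_{t,i}H_{ti}^2=\Omega(\sqrt n)$. (Similar estimates for this matrix appear in Alencar et al., 2026.)

Now let $u$ be uniform and let $X=\|H\xi(u)-y\|_2$ for a fixed vector $y$. Then $\mathbf EX^2\ge\mathrm{Var}(\xi_1)\sum_{t,i}H_{ti}^2=\Omega(\sqrt n)$. By the inequality of Talagrand (1996), a convex $O(1)$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $r$ with probability at most $4e^{-\Omega(r^2)}$. The median of $X$ is therefore $\Omega(n^{1/4})$, and $X$ is below half its median with probability $e^{-\Omega(\sqrt n)}$. Since $2P/s=\Theta(n^{-1/2})$, the theorem follows for small enough $c$. ■

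## 4. SQ Learning Is Hard Under Vanishing Massart Noise

At a slightly higher rate, queries become useless.

**Theorem 4** *There is a constant $C$ such that the following holds for every integer $b\ge\log n$. Let $u$ be uniform in $\Sigma^{\lfloor n/s\rfloor}$. There are labelings $g_u$ of Massart rate at most $b^Cn^{-1/4}$ under which every algorithm with budget $e^b$ has expected error at least*
$$\frac{\arctan\sqrt s}{\pi}-o(1).$$
*There is a fixed hypothesis whose expected error is $\frac1\pi\arctan\sqrt s+o(1)$.*

The constant is about $0.304$ for two letters, equals $1/3$ for three, and tends to $1/2$ as $s$ grows. Taking $b=\lceil\log^2n\rceil$ rules out every polynomial budget at rate $n^{-1/4}\,\mathrm{polylog}\,n$. Taking $b=\lfloor n^{\alpha/C}\rfloor$ gives the bound in the abstract.

We first establish the two facts described in the introduction, and then use them to construct the noise.

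### 4.1 Every Query Has Nearly Low Degree in the Target

**Lemma 5** *Let $R=1+1/(32s^2)$ and $1\le L\le n$. For every query $\varphi$, the function $F(u)=\langle\varphi,f_u\rangle$ on $\Sigma^L$ satisfies*
$$\sum_kR^k\|F^{=k}\|_2^2\le(2n+1)^2.$$

**Proof** Extend $x$ to an infinite uniform string, and work in the Hilbert space of square-integrable complex functions of $x$. Write $x_{>j}$ for $x$ without its first $j$ letters, and $J_a$ for the position of the first $a$ in $x$. Fix $z\in\mathbb C$ with $|z|=1$, and define
$$V\psi(x)=z\,\psi(x_{>1}),\qquad U_a\psi(x)=z^{J_a}\psi(x_{>J_a}).$$
Both maps are isometries, because $x_{>1}$ and $x_{>J_a}$ are uniform. Let $K_a$ be the adjoint of $U_a$, and let $K=\mathbf E_aK_a$ for a uniform letter $a$.

We show that $K_a\psi$ can depend on $a$ only to the extent that norm is lost. Fix $\psi$ and let $r_a=\psi-U_aK_a\psi$. Since $U_aK_a$ is an orthogonal projection, the loss is
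$$\mathcal E=\|\psi\|^2-\mathbf E_a\|K_a\psi\|^2=\mathbf E_a\|r_a\|^2.$$
On the event $x_1\ne a$, the functions $U_aK_a\psi$ and $VU_aK_a\psi$ agree, so there $\psi-V\psi=r_a-Vr_a$. Averaging over $a$ gives $(1-1/s)\|\psi-V\psi\|^2\le4\mathcal E$, and hence $\|\psi-V\psi\|^2\le8\mathcal E$.

Next, by telescoping,
$$U_a\psi-\psi=\sum_{j\ge0}\mathbb 1\{J_a>j\}\,V^j(V\psi-\psi).$$
The two factors in each term depend on disjoint parts of $x$. The $j$th term therefore has norm $(1-1/s)^{j/2}\|V\psi-\psi\|$, and the sum has norm at most $2s\|V\psi-\psi\|$. Since $K_a\psi-\psi=K_a(\psi-U_a\psi)$, we obtain
$$\mathbf E_a\|K_a\psi-K\psi\|^2\le\mathbf E_a\|K_a\psi-\psi\|^2\le32s^2\mathcal E.$$
It follows that the operators $\tilde K_a=K+\sqrt R\,(K_a-K)$ satisfy, for every $\psi$,
$$\mathbf E_a\|\tilde K_a\psi\|^2=\mathbf E_a\|K_a\psi\|^2+(R-1)\mathbf E_a\|K_a\psi-K\psi\|^2\le\|\psi\|^2.\tag{1}$$

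Let $N_u$ be the length of the shortest prefix of $x$ that has $u$ as a subsequence. Then $z^{N_u}=U_{u_1}\cdots U_{u_L}1$, so
$$F_z(u):=\mathbf E_x[\varphi\,z^{-N_u}]=\mathbf E_x[K_{u_L}\cdots K_{u_1}\varphi].$$
Applying $T_{\sqrt R}$ to $F_z$ replaces each $K_{u_i}$ by $\tilde K_{u_i}$. Using (1) once for each letter gives $\|T_{\sqrt R}F_z\|_2\le\|\varphi\|\le1$.

Finally, $f_u=2\cdot\mathbb 1\{N_u\le n\}-1$. With $z$ uniform on the unit circle, this gives
$$F=-\mathbf E\varphi+2\sum_{t=1}^n\mathbf E_z[z^tF_z].$$
Thus $\|T_{\sqrt R}F\|_2\le2n+1$, which is the claim. ■

### 4.2 A Slightly Perturbed Target Is Forgotten

For each letter $a$, define an operator on vectors indexed by $\Sigma$ by
$$(A_am)(\sigma)=m(\sigma)\mathbb 1\{\sigma\ne a\}+m(a)/s.$$
It describes a Markov chain that redraws its state uniformly if the state is $a$, and otherwise stays put. Let $\pi_0$ be the uniform probability vector, and put
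$$\pi_t=A_{x_t}\pi_{t-1},\qquad p_t=\pi_{t-1}(x_t).$$
Given $x$, the number $p_t$ is the probability that the pointer of a uniformly random string advances at time $t$. Let $Y_x$ be a sum of independent Bernoulli variables with means $p_1,\ldots,p_n$.

We record two properties of these numbers. First, $p_t-1/s$ is a bounded martingale difference sequence in $x$. Second, expanding the square gives
$$\|\pi_t\|_2^2-\|\pi_{t-1}\|_2^2=\frac2sp_t-\frac{s+1}sp_t^2.$$
Summing over any interval of times yields
$$\sum p_t^2=\frac2{s+1}\sum p_t+O(1),\qquad\sum p_t(1-p_t)=\frac{s-1}{s+1}\sum p_t+O(1).\tag{2}$$

For the rest of this subsection, fix an integer $b\ge\log n$ and $\rho\in[0,1-b^{-2}]$. Let $u$ be an infinite uniform string and $v$ a $\rho$-copy of it. The pointer $I_t$ is that of $v$. We write $X\lesssim X'$ if $X\le b^{O(1)}X'$. An event is *negligible* if its probability is $e^{-\Omega(b^2)}$. A union of $n^{O(1)}$ negligible events is negligible.

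**Lemma 6** *Outside a negligible set of pairs $(u,x)$, for every $L$,*
$$\big|\Pr_v[I_n\ge L]-\Pr[Y_x\ge L]\big|\lesssim n^{-1/4}.$$

The point is that $Y_x$ depends on neither $u$ nor $\rho$. We may assume $b^2\le n$, since otherwise the lemma is trivial.

We need three standard inequalities. Suppose $D_j$ are complex martingale differences with predictable bounds $|D_j|\le d_j$, and that $W=\sum d_j^2\le n^2$. Then, outside a negligible event,
$$\Big|\sum D_j\Big|\lesssim\sqrt W+1/n.\tag{3}$$
Indeed, the exponential supermartingale in the proof of Azuma's inequality gives $\Pr[|\sum D_j|\ge2br,\ W\le r^2]\le4e^{-b^2/2}$, and we take a union over the $O(\log n)$ relevant values $r=2^k/n$.

The other two are Esseen's inequalities (Petrov, 1975, Chapters III and V). Let $X$ and $X'$ be bounded random variables with characteristic functions $M$ and $M'$. For every interval $J$ of length $r$,
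$$\Pr[X\in J]=O\Big(r\int_{|\theta|\le1/r}|M(\theta)|\,d\theta\Big).\tag{4}$$
If $X'$ has density at most $m$, then for every $\theta_0>0$,
$$\sup_y\big|\Pr[X\ge y]-\Pr[X'\ge y]\big|=O\Big(\int_{|\theta|\le\theta_0}\frac{|M(\theta)-M'(\theta)|}{|\theta|}\,d\theta+\frac m{\theta_0}\Big).\tag{5}$$

Define the following functions of $(u,x)$:
$$\nu_t(i,\sigma)=\Pr_v[I_t=i,\ v_{i+1}=\sigma],\qquad Q_t=\sum_i\Pr_v[I_t=i]^2,\qquad S_t(r)=\sup_y\Pr_v[y\le I_t\le y+r].$$
Both $Q_t$ and $S_t(r)$ are at least $1/(t+1)$. Given $(u,x)$, the *state* $(I_t,v_{I_t+1})$ is a Markov chain, because the later letters of $v$ have not been inspected. We begin by counting the meetings of two copies of this chain.

**Lemma 7** *Outside a negligible set of pairs $(u,x)$, for all $0\le t_0<t\le n$,*
$$\sum_{t_0\le j<t}Q_j\lesssim\sqrt{t-t_0}\;S_{t_0}\big(\sqrt{t-t_0}\big).$$

**Proof** Let $v$ and $v'$ be independent $\rho$-copies of $u$, and let $Z_j$ be the difference of their pointers. The left side is the expected number of times $j\in[t_0,t)$ with $Z_j=0$, given $(u,x)$.

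Put $w=t-t_0$, and start the two chains at time $t_0$ from any fixed pair of states with pointers at most $n$. This amounts to placing the two pointers and overwriting one letter of each copy. For now, probabilities are over all of $u,x,v,v'$.

Given $v$ and $v'$, each pointer advances with probability $1/s$ at each step. So $Z_j$ is a martingale with increments in $\{-1,0,1\}$. The number of steps at which it leaves zero is exactly
$$|Z_t|-|Z_{t_0}|-\sum_{t_0\le j<t}\operatorname{sgn}(Z_j)(Z_{j+1}-Z_j),$$
where $\operatorname{sgn}0=0$. By Azuma's inequality, outside a negligible event this number is at most $2b\sqrt w$, and $|Z_j-Z_{t_0}|\le b\sqrt w$ throughout.

At indices that were not overwritten, the events $v_k\ne v'_k$ are independent and have probability at least $b^{-2}/2$. Hence, outside a negligible event, every $b^4$ consecutive indices up to $2n$ include one at which the copies differ. Likewise, the first pointer advances at least once in every $b^2$ consecutive steps. The pointers cannot pass together through an index at which the copies differ, so each stay at zero lasts at most $b^6$ time steps.

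Thus, outside a negligible event, the number of zeros is $\lesssim\sqrt w$, and there are none if $|Z_{t_0}|>b\sqrt w$. By Markov's inequality, the exceptional event has conditional probability at most $n^{-2}$ given $(u,x)$, outside a negligible set of pairs. Take a union over $t_0$, $t$ and the starting states, and then average over the actual states at time $t_0$. This gives
$$\sum_{t_0\le j<t}Q_j\lesssim\sqrt w\,\Pr_{v,v'}\big[|Z_{t_0}|\le b\sqrt w\big]+1/n\lesssim\sqrt w\,S_{t_0}(\sqrt w).\qquad■$$

We next compare characteristic functions. For $z=e^{\mathrm i\theta}$, put
$$M_t(\theta)=\mathbf E_vz^{I_t},\qquad\lambda_t=1+(z-1)p_t,\qquad\Lambda_t(\theta)=\lambda_1\cdots\lambda_t.$$
Then $\Lambda_n$ is the characteristic function of $Y_x$. We have $|\lambda_t|^2=1-2p_t(1-p_t)(1-\cos\theta)$. By (2) and Azuma's inequality, outside a negligible event,
$$\prod_{t_0<j\le t}|\lambda_j|\le e^{-c\theta^2(t-t_0)}\quad\text{whenever }t-t_0\ge b^2\text{ and }|\theta|\le\pi.\tag{6}$$

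**Lemma 8** *Fix $1\le t\le n$ and $0<|\theta|\le1$. Let $w=\lceil b^2/\theta^2\rceil$ and $t_0=\max\{0,t-w\}$. Outside a negligible set of pairs $(u,x)$,*
$$|M_t(\theta)-\Lambda_t(\theta)|\lesssim\frac1n+|\theta|+\Big(\theta^2\sum_{t_0\le j<t}Q_j\Big)^{1/2}.$$

**Proof** Given $u$, the letter $v_i$ equals $\sigma$ with probability $1/s+\zeta_i(\sigma)$, where $\zeta_i(\sigma)=\rho(\mathbb 1\{u_i=\sigma\}-1/s)$. Therefore
$$\nu_j(i,\sigma)=\nu_{j-1}(i,\sigma)\mathbb 1\{\sigma\ne x_j\}+\nu_{j-1}(i-1,x_j)\big(1/s+\zeta_{i+1}(\sigma)\big).$$
Define the vectors
$$m_j(\sigma)=\sum_iz^i\nu_j(i,\sigma),\qquad r_j(\sigma)=\sum_iz^{i+1}\nu_{j-1}(i,x_j)\zeta_{i+2}(\sigma),\qquad\varepsilon_j=m_j-M_j\pi_j.$$
The entries of $r_j$ and of $\varepsilon_j$ sum to zero, and $\|\varepsilon_j\|_1\le2$. The recursion becomes $m_j=A_{x_j}m_{j-1}+(z-1)m_{j-1}(x_j)\pi_0+r_j$, which gives
$$\varepsilon_j=A_{x_j}\varepsilon_{j-1}+(z-1)m_{j-1}(x_j)(\pi_0-\pi_j)+r_j,\tag{7}$$
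$$M_j=\lambda_jM_{j-1}+(z-1)\varepsilon_{j-1}(x_j).\tag{8}$$
We discard negligible events as we go.

We first bound $\varepsilon_j$. For fixed $x$, both $\nu_{j-1}(i,x_j)$ and its upper bound $\Pr_v[I_{j-1}=i]$ depend only on $u_1,\ldots,u_{i+1}$. The factor $\zeta_{i+2}(\sigma)$ is a centered function of $u_{i+2}$. So (3), applied in the letters of $u$, gives $\|r_j\|_1\lesssim\sqrt{Q_{j-1}}$.

Each $A_a$ is a contraction in $\ell_1$. List the alphabet as $a_1,\ldots,a_s$. While reading the block $a_1\ldots a_s$, the chain on $\Sigma$ is redrawn at the last step with probability at least $1/s$, whatever its initial state. This block therefore contracts vectors of sum zero by the factor $1-1/s$. Outside a negligible event, every $b^2$ consecutive letters of $x$ contain $\Omega(b^2)$ disjoint copies of the block. Iterating (7) then gives, for $j\ge b^2$,
$$\|\varepsilon_j\|_1\le1/n+\sum_{j-b^2<k\le j}\big(2|\theta|+\|r_k\|_1\big).$$
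For $j-b^2\le k\le j$ we have $\Pr_v[I_k=i]\le\Pr_v[i\le I_j\le i+b^2]$, and so $Q_k\lesssim Q_j$. Hence
$$\|\varepsilon_j\|_1\lesssim|\theta|+\sqrt{Q_j}.\tag{9}$$
This also holds for $j<b^2$, because then $Q_j\ge b^{-2}$.

Now iterate (8):
$$M_t=M_{t_0}\prod_{t_0<k\le t}\lambda_k+(z-1)\sum_{t_0<j\le t}\varepsilon_{j-1}(x_j)\prod_{j<k\le t}\lambda_k.\tag{10}$$
If $t_0=0$, the first term equals $\Lambda_t$. Otherwise (6) shows that both it and $\Lambda_t$ have modulus at most $1/n$.

The products inside the sum depend on future letters of $x$, so we separate their phases from their moduli. Let
$$\omega_j=\prod_{k\le j}\frac{\lambda_k}{|\lambda_k|},\qquad\beta_j=\prod_{j<k\le t}|\lambda_k|,\qquad W=\sum_{t_0\le j<t}\|\varepsilon_j\|_1^2.$$
Each $\lambda_k$ lies on the chord from $1$ to $z$, so it is nonzero and $|\omega_j-\omega_{j-1}|\le|\theta|$. The sum in (10) equals $\omega_t\sum_j\beta_j\bar\omega_j\varepsilon_{j-1}(x_j)$. Replacing $\bar\omega_j$ by $\bar\omega_{j-1}$ changes it by at most $|\theta|\sqrt{wW}\lesssim\sqrt W$.

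For fixed $u$, the terms $D_j=\bar\omega_{j-1}\varepsilon_{j-1}(x_j)$ are martingale differences in $x$. This is because $\omega_{j-1}$ and $\varepsilon_{j-1}$ are determined by $x_1\ldots x_{j-1}$, and $\varepsilon_{j-1}$ has sum zero. The weights $\beta_j$ are nonnegative and increase to $\beta_t=1$. Summation by parts, followed by (3) for each $k$, gives
$$\Big|\sum_{t_0<j\le t}\beta_jD_j\Big|\le\max_{t_0<k\le t}\Big|\sum_{k\le j\le t}D_j\Big|\lesssim\sqrt W+1/n.$$
By (9), $W\lesssim1+\sum_{t_0\le j<t}Q_j$. Since $|z-1|\le|\theta|$, the lemma follows. ■

We now prove Lemma 6 by combining these two estimates.

**Proof** Let $\theta_0=n^{-1/4}$ and
$$\Delta=\max\big\{t^{1/4}|M_t(\theta)-\Lambda_t(\theta)|:1\le t\le n,\ |\theta|\le\theta_0\big\}.$$
Assume that (6) and the conclusion of Lemma 7 hold. Assume also that the conclusion of Lemma 8 holds for all $t$ and all nonzero multiples $\theta$ of $n^{-2}$ in $[-\theta_0,\theta_0]$. This excludes only a negligible set. Fix such $t$ and $\theta$, with $w$ and $t_0$ as in Lemma 8.

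If $t\le2w$, then $\theta^2\lesssim1/t$, and Lemma 7 gives $\theta^2\sum_{t_0\le j<t}Q_j\lesssim t^{-1/2}$.

If $t>2w$, then $t_0>t/2>b^2$ and $1/\sqrt w\le\theta_0$. By (4), (6) and the definition of $\Delta$,
$$S_{t_0}(\sqrt w)=O\big(\sqrt{w/t}+\Delta t^{-1/4}\big).$$
Since $\sqrt w\lesssim1/|\theta|$ and $|\theta|\le t^{-1/4}$, Lemma 7 gives
$$\theta^2\sum_{t_0\le j<t}Q_j\lesssim t^{-1/2}+|\theta|\Delta t^{-1/4}\le t^{-1/2}(1+\Delta).$$

In both cases Lemma 8 yields $t^{1/4}|M_t-\Lambda_t|\lesssim1+\sqrt\Delta$. The function $M_t-\Lambda_t$ is $2n$-Lipschitz in $\theta$, so the same bound holds throughout $[-\theta_0,\theta_0]$. Thus $\Delta\lesssim1+\sqrt\Delta$, which implies $\Delta\lesssim1$.

Add an independent uniform variable on $[0,1)$ to each of $I_n$ and $Y_x$. This preserves their probabilities of being at least $L$, and does not increase the difference of their characteristic functions. By Fourier inversion and (6), every value of $Y_x$ has probability $O(n^{-1/2})$, so the second variable now has density $O(n^{-1/2})$. For $|\theta|\le\theta_0$ we have
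$$|M_n-\Lambda_n|\le\min\{2n|\theta|,\ \Delta n^{-1/4}\}.$$
Inequality (5) therefore gives the bound $O(\Delta n^{-1/4}\log n+n^{-1/4})\lesssim n^{-1/4}$. ■

### 4.3 Constructing the Noise

**Lemma 9** *There is a constant $C_0\ge1$ such that the following holds for all $1\le L\le n$ and all integers $b\ge\log n$. There are labelings $g_u$, for $u\in\Sigma^L$, of Massart rate at most $b^{C_0}n^{-1/4}$, and a fixed labeling $g_*$, such that for uniform $u$ and every query $\varphi$,*
$$\mathbf E_u|\langle\varphi,g_u-g_*\rangle|\le e^{-3b}.$$

**Proof** Let $d=k_0b$ for a large integer constant $k_0$, and take $\rho_j$ and $c_j$ from Lemma 2. We regard $f_u(x)$ as a function of $u$ for each $x$, and let $T_\rho$ act on $u$. Put $\bar f=\mathbf E_uf_u=T_0f$ and
$$\Gamma_u=\sum_{j=0}^dc_j\big((T_{\rho_j}f)_u-\bar f\big).$$
Apply Lemma 6, with $d$ in place of $b$, to each $\rho_j$ and to $\rho=0$. The terms involving $Y_x$ cancel. So for a suitable $C_0$ and $\delta=b^{C_0}n^{-1/4}$,
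$$\Pr_{u,x}\big[|\Gamma_u(x)|>\delta\big]\le e^{-\Omega(d^2)}.\tag{11}$$

If $\delta\ge1/2$, we may take $g_u=g_*=0$. Otherwise, let $\Gamma'_u$ be $\Gamma_u$ truncated to $[-\delta,\delta]$, and define
$$g_u=(1-\delta)(f_u-\Gamma'_u),\qquad g_*=(1-\delta)\bar f.$$
Then $(1-\delta)^2\le f_ug_u\le1-\delta^2$ everywhere. Hence $g_u$ is a labeling of Massart rate at most $\delta$.

Let $F(u)=\langle\varphi,f_u\rangle$. Since $\sum_jc_j=1$,
$$\langle\varphi,f_u-\Gamma_u-\bar f\rangle=\sum_k\Big(1-\sum_jc_j\rho_j^k\Big)F^{=k}(u).$$
The coefficient in parentheses vanishes for $k\le d$ and is always at most $10$ in absolute value. Also $|\Gamma_u|\le10$. Lemma 5 and (11) now give
$$\mathbf E_u|\langle\varphi,g_u-g_*\rangle|\le10(2n+1)R^{-d/2}+10e^{-\Omega(d^2)}.$$
Since $b\ge\log n$, this is at most $e^{-3b}$ when $k_0$ is large enough. ■

### 4.4 Predicting Without Data

It remains to evaluate the error in Lemma 1.

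**Lemma 10** *Let $q(x)$ be the fraction of strings in $\Sigma^L$ that are subsequences of $x$. If $|L-n/s|\le\sqrt n$, then $\mathbf E_x\min\{q,1-q\}=\Omega(1)$. If $L=\lfloor n/s\rfloor$, this expectation tends to $\frac1\pi\arctan\sqrt s$, and so does the expected error of the hypothesis that accepts $x$ when $\sum_tp_t\ge L$.*

**Proof** By passing to subsequences, we may assume that $(L-n/s)/\sqrt n\to\kappa\in[-1,1]$. Let $\mu=\sum_tp_t$ and $\gamma^2=(s-1)/(s^2(s+1))$. Since $\mu/n\to1/s$ in probability, (2) gives
$$\frac1n\sum_t(p_t-1/s)^2\to\gamma^2,\qquad\frac1n\sum_tp_t(1-p_t)\to s\gamma^2$$
in probability.

If $D_t$ are bounded martingale differences and $n^{-1}\sum D_t^2\to\gamma^2$ in probability, then $n^{-1/2}\sum D_t$ converges in distribution to $\gamma G$, with $G$ standard normal (McLeish, 1974). This applies to $(\mu-n/s)/\sqrt n$.

Use Lemma 6 with $\rho=0$ and $b=\lceil\log n\rceil$, and then the Berry–Esseen theorem for $Y_x$. With $\Phi$ the standard normal distribution function, we get
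$$q(x)-\Phi\Big(\frac{\mu-L}{\gamma\sqrt{sn}}\Big)\to0$$
in probability. Hence both $\mathbf E\min\{q,1-q\}$ and the expected error of the stated hypothesis tend to
$$\mathbf E\,\Phi\big(-|G-\kappa/\gamma|/\sqrt s\big)>0.$$
For $\kappa=0$ this is $\Pr[\sqrt s\,G'\ge|G|]$, where $G'$ is an independent standard normal. That event is a planar sector of angle $2\arctan\sqrt s$, so its probability is $\frac1\pi\arctan\sqrt s$. ■

Lemmas 1, 9 and 10 together prove Theorem 4.

The proof is unaffected if all the labelings are multiplied by $1-2\eta_0$, for any $\eta_0\in[0,1/2)$. All flip probabilities then lie between $\eta_0$ and $\eta_0+b^Cn^{-1/4}$. So the lower bound holds for noise that is almost perfectly even, at any prescribed level.

## 5. The Threshold for Adversarial Noise

An adversary who is constrained only on average can concentrate the noise on the examples whose labels depend on a short prefix of the target. This gives a lower bound at rates far below $n^{-1/4}$.

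**Theorem 11** *There are constants $c$ and $C$ such that the following holds for every integer $b\ge\log n$ and every $\eta$ with $b^Cn^{-1/2}\le\eta\le1$. There are a distribution on targets of length $L=\lfloor n/s\rfloor$ and labelings of adversarial rate at most $\eta$ under which every algorithm with budget $e^b$ has expected error at least*
$$c\min\big\{1,\ \eta^2\sqrt n/b^{2C}\big\}.$$

**Proof** Let $C=C_0+3$ and
$$\ell=\min\big\{\lfloor L/2\rfloor,\ \lfloor(\eta\sqrt n/b^{C-1})^4\rfloor\big\}.$$
The assumptions on $\eta$ give $\ell\ge b^4$. The target is $u=u'u''$, where $u'$ is uniform in $\Sigma^\ell$ and $u''$ is any fixed string of length $L-\ell$.

If $u''\not\sqsubseteq x$, set $g_u(x)=g_*(x)=-1$, which is the correct label. Otherwise write $x=x'x''$, where $x''$ is the shortest suffix having $u''$ as a subsequence, and let $N=|x'|$. Given $x''$, the string $x'$ is uniform in $\Sigma^N$, and $f_u(x)=f_{u'}(x')$.

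Reading $x$ from the right shows that $\Pr[N=k]$ is the probability that $L-\ell$ independent geometric variables of mean $s$ sum to $n-k$. Their sum has mean $n-s\ell+O(1)$ and variance $\Theta(n)$. By the local limit theorem, $\Pr[N=k]=O(n^{-1/2})$ for all $k\ge0$, and $\Pr[N=k]=\Omega(n^{-1/2})$ when $|k-s\ell|\le\sqrt\ell$.

If $|N-s\ell|\le b\sqrt\ell$, then $N\ge\ell\ge\log^4n$. On these examples we apply to $x'$ the labelings of Lemma 9, with $(N,\ell)$ in place of $(n,L)$.

On the remaining examples we set $g_u=f_u$ and $g_*=\operatorname{sgn}(N-s\ell)$. The probability $\Pr[\mathrm{Binom}(N,1/s)\ge\ell]$ is monotone in $N$. Hoeffding's inequality at the two ends of the window therefore shows that these labelings disagree with conditional probability $e^{-\Omega(b^2)}$.

The adversarial rate of $g_u$ is at most
$$O\big(b\sqrt{\ell/n}\big)\cdot b^{C_0}\ell^{-1/4}=O\big(b^{C_0+1}\ell^{1/4}/\sqrt n\big)=O(\eta/b),$$
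which is at most $\eta$. Conditioning on $x''$ shows that every query satisfies
$$\mathbf E_u|\langle\varphi,g_u-g_*\rangle|\le e^{-3b}+e^{-\Omega(b^2)}\le2e^{-3b}.$$
The event $|N-s\ell|\le\sqrt\ell$ has probability $\Omega(\sqrt{\ell/n})$, and on it Lemma 10 applies with parameters $(N,\ell)$. Lemma 1 now gives expected error at least $\Omega(\sqrt{\ell/n})-2/n=\Omega(\sqrt{\ell/n})$. Substituting the value of $\ell$ completes the proof. ■

Take $b=\lceil\log^2n\rceil$. If $\eta\ge b^{2C+1}n^{-1/2}$ and $\eta\to0$, the ratio of this lower bound to $\eta$ tends to infinity. So no SQ algorithm with polynomial budget has error $O(\eta)$ at these rates. Below a constant times $n^{-1/2}$, the target is exactly identifiable, as noted in Section 3. For targets of length $\lfloor n/s\rfloor$, the algorithm of Angluin et al. (2013) is therefore optimal in this respect, up to polylogarithmic factors.

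## 6. Discussion

Shuffle ideals are efficiently learnable under the uniform distribution when labels are flipped at any fixed common rate below $1/2$. We have shown that a variation of about $n^{-1/4}$ in that rate can leave an SQ learner no better off than one with no data, and that this is the threshold for concealing the target. For adversarial noise, the threshold for error proportional to the rate is about $n^{-1/2}$.

Theorem 3 extracts $\Omega(\sqrt n)$ bits about the target, but it does not produce an accurate hypothesis. We do not know whether small constant error is efficiently achievable at rates between $n^{-1/2}$ and $n^{-1/4}$. Theorem 11 suggests $\eta^2\sqrt n$ as the error to aim for under adversarial noise in that range. Our lower bounds are also confined to statistical queries, and it remains open whether they extend to all efficient algorithms under a standard cryptographic assumption.
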